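# A uniform criterion and matching rates for optimal quantum state, detector and process tomography with any apparatus

Claude

*Autonomous unpublished manuscript*

## Abstract

The benchmark for quantum tomography is an infidelity of order $1/N$ after $N$ experiments. Xiao *et al.* characterized when a given estimator meets it at one fixed target. We strengthen their theorem in two ways. First, we give a criterion that is uniform over targets and has absolute constants, and we recover theirs from it. Second, we determine when such an estimator exists. Fix any convex set of targets and any set of single-use experiments, and let $\Gamma$ be the supremum of the Cramér–Rao bound over interior targets. A uniform $O(1/N)$ infidelity is attainable if and only if $\Gamma<\infty$. The best constant valid for all $N$, in squared Bures distance, lies between $\Gamma$ and $1400\,\Gamma$. When $\Gamma=\infty$, we still identify the optimal order in $N$. As applications, an $n$-outcome detector in dimension $d$ has optimal constant $\Theta(n^2d^3)$ without an ancilla and $\Theta(nd^3)$ with one, and we determine which mixed inputs allow uniformly optimal ancilla-assisted process tomography.

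## I. Introduction

Quantum state, detector and process tomography (QST, QDT and QPT) all reconstruct a positive semidefinite matrix $S$ from outcome probabilities that are linear in $S$. Infidelity is very sensitive to the small eigenvalues of $S$. For this reason static measurements give a worst-case infidelity of order $1/\sqrt N$, whereas adaptive ones can give $1/N$ [2].

Xiao *et al.* [1] treated the three tasks together. For a fixed $S$ of rank $r$, they proved that an estimate $\hat S$ has mean infidelity $O(1/N)$ exactly when two quantities have mean $O(1/N)$. These are the squared Frobenius error (their condition C1) and the sum of the eigenvalues of $\hat S$ beyond the $r$ largest (C2). This theorem and the surrounding literature leave three questions open.

(i) *Uniformity.* The constants in Ref. [1] depend on the smallest positive eigenvalue of $S$. For example, take $S=\operatorname{diag}(1-N^{-1/2},N^{-1/2})$ and $\hat S=\operatorname{diag}(1,0)$. The squared error is $2/N$ and C2 is vacuous, yet the infidelity is $N^{-1/2}$. Moreover, a static protocol can satisfy C1 and C2 at every fixed state (Remark 1). The benefit of adaptivity appears only in uniform bounds.

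(ii) *Existence.* Uniform bounds are known when all measurements are available. They cover qubits [3], states in any dimension up to logarithmic factors [4,5], and processes, again up to logarithmic factors [6]. For restricted measurements, Struchalin *et al.* [7] gave separate necessary and sufficient conditions. Aasen and Gärttner [8] argued from the Fisher information that readout noise destroys the $1/N$ scaling. Ref. [1] asks whether mixed inputs suffice in ancilla-assisted process tomography (AAPT). We know of no earlier criterion for a general apparatus.

(iii) *The constant.* The Cramér–Rao bound gives the asymptotic constant at a full-rank state [9]. The closest finite-sample result is that of Chen, Gong and Zhou [10]. They show that a worst-case inverse Fisher information governs the estimation of expectation values once the error is below a threshold; see also Ref. [11]. For pure states and a fixed measurement, Ref. [12] derives infidelity bounds from a lower bound on the Fisher information. These results do not cover the infidelity of nearly singular mixed targets, where the metric itself diverges.

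We answer all three questions for convex sets of targets. In particular, the worst-case Cramér–Rao bound is attainable up to an absolute factor, for every apparatus and at every $N$, including at singular and nearly singular targets.

## II. Results

### A. Preliminaries and worst-case infidelity

A *model* is a compact convex set $\mathcal K$ of positive semidefinite $m\times m$ matrices that contains a positive definite one. We write $D\ge1$ for its real dimension and $\mathcal K^\circ$ for its relative interior. The span of the differences of its elements is $\mathcal V$.

An *experiment* $a$ is a finite list of nonnegative affine functions $p_{a,y}$ on $\mathcal K$ that sum to one. They are its outcome probabilities, and $\dot p_{a,y}$ denotes their linear parts. An *apparatus* $\mathcal A$ is any set of experiments that together distinguish all points of $\mathcal K$. Known noise, locality constraints and restricted probes are all described by the choice of $\mathcal A$.

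A *protocol* performs at most $N$ experiments from $\mathcal A$ and returns $\hat S\in\mathcal K$. Each choice may be random and may depend on earlier outcomes.

Our loss is the squared Bures distance, and $R_N$ is the minimax risk:
$$
b(T,S)=\operatorname{Tr}T+\operatorname{Tr}S-2\|\sqrt T\sqrt S\|_1,\qquad
R_N=\inf_{\text{protocols}}\ \sup_{S\in\mathcal K}\mathbb E_S\,b(\hat S,S).
$$
For unit traces, $1-F=b-b^2/4$, so $b/2\le 1-F\le b$. Lemma 1 compares $b$ with the index of Ref. [1] for other traces.

The three *standard models*, with $d,n\ge2$, have unit trace:

- QST: all states $S=\rho$ on $\mathbb C^d$.
- QDT: $S=d^{-1}\bigoplus_{j=1}^nP_j$, for all POVMs $\{P_j\}$ on $\mathbb C^d$.
- QPT: $S=X/d$, for all trace-preserving process matrices $X$ on $\mathbb C^d$.

The Bures form and the Fisher information are the quadratic forms
$$
G_S[v]=\sum_{i,j}\frac{|v_{ij}|^2}{2(\lambda_i+\lambda_j)},\qquad
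I_a(S)[v]=\sum_y\frac{\dot p_{a,y}(v)^2}{p_{a,y}(S)}.
$$
Here $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $S$, and $v$ is written in an eigenbasis of $S$. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

A *design* $\mu$ is a finitely supported probability distribution on $\mathcal A$, and $I_\mu=\sum_a\mu_aI_a$. Regarding the forms as matrices on $\mathcal V$, define
$$
\gamma(S)=\inf_{\mu:\,I_\mu(S)>0}\operatorname{Tr}\big(G_S\,I_\mu(S)^{-1}\big),\qquad
\Gamma=\sup_{S\in\mathcal K^\circ}\gamma(S)\in(0,\infty].
$$
Thus $\gamma(S)$ is the Cramér–Rao bound for an experimenter who may tailor the design to $S$.

### B. A uniform characterization of optimal infidelity scaling

**Theorem 1.**

**(a)** *For all $S,\hat S\ge0$, let $\Phi$ be the infimum of $G_S[A]+\operatorname{Tr}B$ over the decompositions $\hat S-S=A+B$ with $B\ge0$. Then*
$$
\tfrac12\Phi\le b(\hat S,S)\le4\Phi .
$$
*Hence any estimator has $\mathbb E\,b=O(1/N)$ uniformly over a set of targets if and only if its error has such a decomposition satisfying, uniformly over that set,*

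- *U1: $\mathbb E\,G_S[A]=O(1/N)$;*
- *U2: $\mathbb E\operatorname{Tr}B=O(1/N)$.*

**(b)** *For any model and any apparatus, protocols satisfying U1 and U2 on $\mathcal K$ exist if and only if $\Gamma<\infty$. More precisely,*
$$
\Gamma\ \le\ \liminf_{N\to\infty}NR_N\ \le\ \sup_{N\ge1}NR_N\ \le\ 1400\,\Gamma. \tag{1}
$$
*The upper bound is reached with $O(\log\log N)$ batches of experiments.*

**(c)** *Every sequence of protocols satisfies $\sup_{S\in\mathcal K^\circ}\limsup_{N}N\,\mathbb E_S\,b(\hat S,S)\ge\Gamma$.*

The proof is in Supplementary Sections II and III.

Part (a) contains the main theorem of Ref. [1]. Let $S$ have rank $r\ge 1$, and put $\Delta=\hat S-S$ and $\tau=\sum_{j>r}\hat\lambda_j$, where $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ are the eigenvalues of $\hat S$. With $\|\cdot\|$ the Frobenius norm, we obtain
$$
\max\Big\{\tau,\ \frac{\|\Delta\|^2}{2\operatorname{Tr}(S+\hat S)}\Big\}\ \le\ b(\hat S,S)\ \le\ \tau+\frac{5\|\Delta\|^2}{2\lambda_r}. \tag{2}
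$$
Taking expectations at a fixed $S$ gives C1 and C2.

The main content is the upper bound in (b). The number $\Gamma$ comes from a local calculation at full-rank targets. It nevertheless controls the risk at every target and sample size, with no further dependence on the dimension.

Parts (b) and (c) also give a general upgrade. Suppose some protocol has asymptotic risk at most $c/N$ at each interior target separately. Then another protocol on the same apparatus has risk at most $1400c/N$ for all targets and all $N$.

### C. The optimal scaling of an arbitrary apparatus

When $\Gamma=\infty$, the order of $R_N$ is determined by pairs of targets. Define
$$
h(S,T)=\sup_{a\in\mathcal A}\sum_y\Big(\sqrt{p_{a,y}(S)}-\sqrt{p_{a,y}(T)}\Big)^2,
$$
$$
\omega(\varepsilon)=\sup\{b(S,T):S,T\in\mathcal K,\ h(S,T)\le\varepsilon\}.
$$

**Theorem 2.** *For any model, any apparatus and every $N$, some protocol has $\sup_S\mathbb E_S\,h(\hat S,S)\le450D^2/N$. Moreover,*
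$$
\tfrac1{32}\,\omega(1/N)\ \le\ R_N\ \le\ 902\,\omega(D^2/N)\ \le\ 1804\,D^2\omega(1/N). \tag{3}
$$

So an apparatus can always learn the statistics of all its own experiments at rate $1/N$. A slower infidelity arises only when $h$ fails to control $b$. The order $D^2$ in Eq. (3) cannot be lowered in general (Remark 2).

Two-point moduli are known to govern the estimation of a single linear functional on a convex model [13,14]. Equation (3) is a counterpart for the whole matrix under adaptive experiments.

### D. State, detector and process tomography

In the standard models, a physical experiment has $p_y(S)=\operatorname{Tr}(E_yS)$ with *effects* $E_y\ge0$, which are block diagonal in QDT. An *event* is a sum of some of the effects of one experiment. A unit vector $u\in\mathbb C^m$ is *admissible* if it lies in one block. In QST and QPT every unit vector is admissible.

**Theorem 3.** *Consider a standard model and any physical apparatus.*

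**(a)** *$R_N=O(1/N)$ if and only if there is $\eta>0$ with the following property. For every admissible $u$, the closure of the set of events contains $\eta_u|u\rangle\langle u|$ for some $\eta_u\ge\eta$.*

**(b)** *If, for some admissible $u$, the projector $|u\rangle\langle u|$ is not a limit of normalized effects $E_y/\operatorname{Tr}E_y$, then $R_N=\Theta(N^{-1/2})$.*

**(c)** *In QST, for every $\beta\in[\frac12,1]$, some apparatus has $R_N=\Theta(N^{-\beta})$.*

References [7,8] stress the role of effects orthogonal to the support of the target. Part (a) turns this principle into an equivalence for the worst-case risk. Part (b) applies to every finite apparatus and to depolarized readout. It also applies to product measurements in QST and to ancilla-free QPT, since an entangled projector is not a limit of separable operators.

Theorem 3 settles the uniform version of the question in Ref. [1] about mixed inputs. Let $\Psi$ be the standard maximally entangled vector in $\mathbb C^d\otimes\mathbb C^d$.

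**Corollary 1.** *Consider AAPT with a fixed input $\sigma$ on $\mathbb C^d\otimes\mathbb C^{d_B}$ whose output determines the process. Allow all measurements on each output. Then $R_N=\Theta(1/N)$ if there is an operator $L:\mathbb C^{d_B}\to\mathbb C^d$ with*
$$
(I\otimes L)\,\sigma\,(I\otimes L)^\dagger=\eta|\Psi\rangle\langle\Psi|,\qquad\eta>0. \tag{4}
$$
*Otherwise $R_N=\Theta(N^{-1/2})$. For $d_B=d$, no mixed input satisfies Eq. (4).*

With a larger ancilla, some mixed inputs do work. One example mixes $\Psi$ with noise that is flagged on the ancilla.

Finally, Theorem 1 reduces dimension dependence to a Fisher information calculation.

**Corollary 2.** *With all single-use experiments of the stated kind, $\Gamma$ obeys the following bounds.*

| Task | $D$ | Lower bound | Upper bound | Order |
|---|---|---|---|---|
| QST | $d^2-1$ | $D^2/(4d)$ | $(2d-1)D/4$ | $d^3$ |
| QPT with ancilla | $d^4-d^2$ | $D^2/(4d^2)$ | $(2d^2-1)D/4$ | $d^6$ |
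| QDT with ancilla | $(n-1)d^2$ | $D^2/(4nd)$ | $(2d-1)D/4$ | $nd^3$ |
| QDT without ancilla | $(n-1)d^2$ | $(n-1)^2\lfloor d/2\rfloor^4/(4d)$ | $n(2d-1)D/4$ | $n^2d^3$ |

The first two rows give the unrestricted-rank infidelity bounds of Refs. [4–6] without logarithmic factors. The last two show that an ancilla saves a factor of order $n$ in detector tomography. The quadratic growth in $n$ has no counterpart in operational distance, where the ancilla-free cost is at most linear in $n$ [15].

## III. Discussion

We have characterized optimal infidelity scaling uniformly over targets, both for estimators and for apparatuses. The criterion for an apparatus also gives the optimal constant up to an absolute factor.

The results have several limits.

- Apart from Theorem 1(a), they concern one use of the target per experiment, so collective measurements are not covered.
- Convexity excludes a promise of low rank, which Refs. [4–6] exploit.
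- The lower bound in Eq. (1) is asymptotic. For small $N$ the risk can be far below $\Gamma/N$.
- The protocol uses a fixed point whose existence we prove, but we give no bound on the time needed to compute it.

The factor 1400 has not been optimized.

## IV. Methods

### Multi-step adaptive tomography

Fix an *anchor* $Z\in\mathcal K^\circ$ and a design $\mu$ with $J=I_\mu(Z)>0$. Assign to each outcome the vector
$$
\xi_{a,y}=J^{-1}\dot p_{a,y}/p_{a,y}(Z)\in\mathcal V. \tag{5}
$$
This is the usual locally optimal linear estimator [10,16]. Since the probabilities are affine, $Z+\xi$ is unbiased at every target. Its variance can be very large, however, if an outcome is much rarer at $Z$ than at the true target. This happens when the previous estimate is nearly singular and is used as the anchor.

We therefore choose an anchor that is nearly the *worst case for its own estimator* within a ball around the previous estimate. The variance throughout the ball is then controlled by the Cramér–Rao bound at the anchor. This choice resembles the least favorable points used for affine estimators in Ref. [14]. Here the design and the metric also move with the anchor, so we use a fixed-point theorem.

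> **Algorithm 1.**
>
> **Resource allocation.** Let $N\ge169$ and $\Gamma'=28\Gamma/27$. Set
> $$k=\lceil\log_2\log_2N\rceil,\qquad \varepsilon_j=1350\cdot2^{2^j+j-1}\,\Gamma'/N,\qquad N_j=\lceil0.48\cdot2^{-j}N\rceil .$$
> Start from any $C\in\mathcal K$. For $j=k-1,\dots,0$:
>
> 1. Take the anchor $Z$, design $\mu$ and form $W=G_Z$ given by Lemma 3 for centre $C$ and radius $\varepsilon_{j+1}$.
> 2. Perform $N_j$ experiments drawn independently from $\mu$, and let $\bar\xi$ be the average of their vectors (5).
> 3. Replace $C$ by the point of $\mathcal K$ closest to $Z+\bar\xi$ in the form $W$.
>
> **Return** $\hat S=C$.

---

# Supplemental Material

## Notation

A *test* $q$ is a finite list of nonnegative affine functions $q_y$ on $\mathcal K$. We discard functions that vanish identically, so $q_y>0$ on $\mathcal K^\circ$. Put
$$
H_q^2(S,T)=\sum_y\big(\sqrt{q_y(S)}-\sqrt{q_y(T)}\big)^2,\qquad
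I_q(Z)[v]=\sum_y\frac{\dot q_y(v)^2}{q_y(Z)} .
$$
For a family $\mathcal Q$ of tests, put $\ell=\sup_{q\in\mathcal Q}H_q^2$. Then $\sqrt\ell$ obeys the triangle inequality. Also $\ell(\cdot,C)$ is convex and lower semicontinuous, being a supremum of continuous convex functions. The choice $\mathcal Q=\mathcal A$ gives $\ell=h$.

We fix coordinates on $\mathcal V$ and identify linear and quadratic forms with vectors and matrices.

## I. Preliminaries on fidelity and Fisher information

We use two standard facts. For $S,T\ge0$, the Fuchs–Caves formula [17] states that
$$
b(T,S)=\max_{\text{POVM }\{M_y\}}\sum_y\big(\sqrt{\operatorname{Tr}M_yT}-\sqrt{\operatorname{Tr}M_yS}\big)^2, \tag{S1}
$$
and an orthonormal basis attains the maximum. Thus $\ell=b$ when $\mathcal Q$ consists of all POVMs.

For Hermitian $A$ with $G_S[A]<\infty$, the Braunstein–Caves formula [18] states that
$$
\max_{\text{POVM }\{M_y\}}\sum_y\frac{(\operatorname{Tr}M_yA)^2}{\operatorname{Tr}M_yS}=4G_S[A]. \tag{S2}
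$$
This includes singular $S$. Indeed, write $A=(\Lambda S+S\Lambda)/2$ with $\Lambda$ Hermitian. Then $\operatorname{Tr}S\Lambda^2=4G_S[A]$, and Cauchy–Schwarz gives $(\operatorname{Tr}MA)^2\le\operatorname{Tr}(MS)\operatorname{Tr}(M\Lambda S\Lambda)$. Equality holds for the eigenprojectors of $\Lambda$.

Up to a normalizing constant, the index of Ref. [1] is
$$
1-F_1=1-c^2+(t-\hat t)^2/d^2,
$$
where $t=\operatorname{Tr}S$, $\hat t=\operatorname{Tr}\hat S$ and $c=\|\sqrt S\sqrt{\hat S}\|_1/\sqrt{t\hat t}$. States, POVM elements and process matrices all have trace at most $d$.

**Lemma 1.** *If $0<t,\hat t\le d$, then $\dfrac{t}{2d^2}\,b\le1-F_1\le\dfrac5t\,b$.*

*Proof.* We have
$$
b=(\sqrt{\hat t}-c\sqrt t)^2+t(1-c^2)=(\sqrt t-\sqrt{\hat t})^2+2\sqrt{t\hat t}\,(1-c).
$$
The first expression gives $1-c^2\le b/t$. The second gives $(t-\hat t)^2\le4db$. Together they prove the upper bound. The second expression also gives $b\le(t-\hat t)^2/t+2d(1-c^2)$, which proves the lower bound. ∎

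**Lemma 2.** *Let $q$ be a test and $Z\in\mathcal K^\circ$.*

(i) *If $M\pm v\in\mathcal K$ and $0\le t\le1$, then*
$$
\tfrac12t^2H_q^2(M+v,M-v)\le H_q^2(M+tv,M-tv)\le t^2H_q^2(M+v,M-v).
$$

(ii) *If $Z\pm v\in\mathcal K$, then $I_q(Z)[v]\le H_q^2(Z+v,Z-v)\le2I_q(Z)[v]$. Also $I_a(Z)[v]\le1$ for every experiment $a$.*

(iii) *For $0<\delta<1$, let $U_\delta(Z)=\{S:Z\pm(S-Z)/\delta\in\mathcal K\}$. This is a neighbourhood of $Z$ in $\mathcal K^\circ$, and on it $|q_y(S)-q_y(Z)|\le\delta q_y(Z)$.*

(iv) *If $S,T\in\mathcal K$ and $\chi\ge\sqrt{I_q(Z)[T-S]}$, then*
$$
H_q^2(T,S)\le\chi^2+2\chi H_q(S,Z).
$$

*Proof.* For $z>0$ and $|x|\le z$,
$$
\big(\sqrt{z+tx}-\sqrt{z-tx}\big)^2=\frac{2t^2x^2}{z+\sqrt{z^2-t^2x^2}} .
$$
The denominator lies in $[z,2z]$ and is nonincreasing in $t$. This proves (i) and the first claim of (ii). If $Z\pm v\in\mathcal K$, nonnegativity gives $|\dot q_y(v)|\le q_y(Z)$. This proves the rest of (ii), and (iii).

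For (iv), fix $y$. Let $\alpha,\beta,w$ be the square roots of $q_y(S),q_y(T),q_y(Z)$. Put $u=|\alpha-\beta|$ and $e=|\alpha^2-\beta^2|$. Since $u\alpha\le e$ and $u^2\le e$,
$$
u^2w\le u^2\alpha+u^2|w-\alpha|\le e\,(u+|w-\alpha|).
$$
Divide by $w$, sum over $y$ and apply Cauchy–Schwarz. With $H=H_q(T,S)$, this gives $H^2\le\chi H+\chi H_q(S,Z)$. Now use $\chi H\le(\chi^2+H^2)/2$. ∎

## II. On the optimal scaling of infidelity

### A. The criterion for an estimator

*Proof of Theorem 1(a).* By the polar decomposition, there is a unitary $U$ such that $R=\sqrt{\hat S}\,U-\sqrt S$ has $\|R\|^2=b$. Then
$$
\hat S-S=A+B,\qquad A=\sqrt S R^\dagger+R\sqrt S,\qquad B=RR^\dagger .
$$
In an eigenbasis of $S$, Cauchy–Schwarz gives $|A_{ij}|^2\le(\lambda_i+\lambda_j)(|R_{ij}|^2+|R_{ji}|^2)$. Hence $G_S[A]\le b$ and $\operatorname{Tr}B=b$, so $\Phi\le2b$.

Conversely, take any decomposition with $G_S[A]<\infty$ and $B\ge0$. For a POVM element $M$, put
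$$
p=\operatorname{Tr}MS,\quad\alpha=\operatorname{Tr}MA,\quad\beta=\operatorname{Tr}MB\ge0,\quad\hat p=p+\alpha+\beta\ge0 .
$$
We claim that $(\sqrt{\hat p}-\sqrt p)^2\le\alpha^2/p+\beta$.

- If $p=0$, then $M$ is supported on $\ker S$, where the block of $A$ vanishes. So $\alpha=0$ and the claim holds.
- If $p>0$ and $\hat p\le p$, then $|\hat p-p|\le|\alpha|$, which suffices.
- If $\hat p>p>0$, note that $x\mapsto(\sqrt x-\sqrt p)^2$ has slope in $[0,1]$ for $x\ge p$. The left side is therefore at most $(\sqrt{p+|\alpha|}-\sqrt p)^2+\beta\le\alpha^2/p+\beta$.

Summing over a POVM and using (S1) and (S2) gives
$$
b\le4G_S[A]+\operatorname{Tr}B. \tag{S3}
$$
Hence $b\le4\Phi$. The statement about U1 and U2 follows by taking expectations. ∎

*Proof of Eq. (2).* Let $P$ project onto the support of $S$, and put $Q=I-P$. Let $\hat P$ project onto $r$ leading eigenvectors of $\hat S$.

Ky Fan's principle gives $\tau\le\operatorname{Tr}Q\hat S=\|QR\|^2\le b$. The identity $\Delta=\sqrt{\hat S}\,UR^\dagger+R\sqrt S$ gives $\|\Delta\|^2\le2\operatorname{Tr}(S+\hat S)\,b$. This proves the lower bound.

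For the upper bound, take $B=Q\hat SQ$ and $A=\Delta-Q\Delta Q$. Then $G_S[A]\le\|\Delta\|^2/(2\lambda_r)$. As in the curvature argument of Ref. [19], $S\ge\lambda_rP$ implies
$$
\operatorname{Tr}(P-\hat P)S=\operatorname{Tr}(I-\hat P)S\ge\lambda_r\operatorname{Tr}(I-\hat P)P=\tfrac12\lambda_r\|P-\hat P\|^2 .
$$
Consequently
$$
\operatorname{Tr}B-\tau=\operatorname{Tr}(\hat P-P)\hat S\le\|\hat P-P\|\,\|\Delta\|-\tfrac12\lambda_r\|\hat P-P\|^2\le\frac{\|\Delta\|^2}{2\lambda_r}.
$$
Now apply (S3). ∎

**Remark 1.** Spectral thresholding (compare Ref. [20]) satisfies C1 and C2 without adaptivity. Let $\tilde\rho$ be the linear inversion estimate from a fixed informationally complete POVM. It is an average of bounded independent terms, so $\mathbb E\|\tilde\rho-\rho\|^4=O(N^{-2})$.

Delete the eigenvalues below $N^{-1/4}$ and renormalize, returning any state if none survives. By Markov's inequality, $\|\tilde\rho-\rho\|<N^{-1/4}$ except with probability $O(1/N)$. On this event, for fixed $\rho$ and large $N$, exactly $r$ eigenvalues survive and the error is $O(\|\tilde\rho-\rho\|)$. Both conditions follow.

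### B. The lower bound

*Proof of the first inequality in Eq. (1), and of Theorem 1(c).* We use the van Trees argument [9,21]. Fix $Z\in\mathcal K^\circ$ and $0<\delta<1$. By Lemma 2(iii), (S1) and (S2), all $S,T\in U_\delta(Z)$ satisfy
$$
I_a(S)\le\frac{I_a(Z)}{1-\delta},\qquad b(T,S)\ge\frac{G_Z[T-S]}{1+\delta}.
$$

The function $b$ is continuous and vanishes only on the diagonal. So there is an open ball $U\subset U_\delta(Z)$ around $Z$ such that $b(T,S)\ge b(Z,S)$ for $S\in U$ and $T\in\mathcal K\setminus U_\delta(Z)$. Let $T'=\hat S$ if $\hat S\in U_\delta(Z)$, and let $T'=Z$ otherwise. Then
$$
b(\hat S,S)\ge G_Z[T'-S]/(1+\delta)\qquad\text{for }S\in U .
$$

Draw $S$ from a density $\pi=f^2$, where $f$ is smooth and compactly supported in $U$. Its Fisher information $I_\pi$ is finite. Since the apparatus distinguishes points, $I_\pi\le n_\pi I_{\nu_0}(Z)$ for some design $\nu_0$ and some number $n_\pi$.

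First consider a deterministic protocol, padded to exactly $N$ experiments. It has finitely many transcripts, whose probabilities $P_S$ are positive polynomials on $U$. Put $s=\nabla_S\log(\pi(S)P_S)$. Integration by parts gives $\mathbb E[(T'-S)s^{\mathsf T}]=\mathrm{Id}$. By Cauchy–Schwarz,
$$
\mathbb E[(T'-S)(T'-S)^{\mathsf T}]\ge(\mathbb E\,ss^{\mathsf T})^{-1}.
$$
The score of each experiment has mean zero given $S$ and the past. Therefore
$$
\mathbb E\,ss^{\mathsf T}=I_\pi+\sum_{t=1}^N\mathbb E\,I_{a_t}(S)\le\Big(n_\pi+\frac N{1-\delta}\Big)I_\nu(Z),
$$
where the design $\nu$ is a mixture of $\nu_0$ and the laws of the chosen experiments $a_t$. Writing $r_N(S)=\mathbb E_S\,b(\hat S,S)$, we get
$$
\int r_N(S)\,\pi(S)\,dS\ \ge\ \frac{\gamma(Z)}{(1+\delta)\big(n_\pi+N/(1-\delta)\big)}. \tag{S4}
$$
The right side does not depend on the protocol. Conditioning on the random seed thus extends (S4) to all protocols. Let $N\to\infty$ and then $\delta\to0$, and take the supremum over $Z$. This gives $\liminf NR_N\ge\Gamma$.

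For (c), suppose that $\limsup_NNr_N(S)<c$ for every $S\in\mathcal K^\circ$. Each $r_N$ is lower semicontinuous, by Fatou's lemma over the seed. Hence the sets
$$
\{S\in U:Nr_N(S)\le c\text{ for all }N\ge j\},\qquad j=1,2,\dots,
$$
are closed in $U$ and cover it. By Baire's theorem one of them contains a ball. Support $\pi$ in that ball. Then (S4) gives $c\ge\gamma(Z)(1-\delta)/(1+\delta)$. Since $Z$ and $\delta$ were arbitrary, $c\ge\Gamma$. ∎

## III. Adaptive quantum tomography

### A. A general upper bound

Fix a family $\mathcal Q$ of tests with loss $\ell$, and a number $\Gamma'>0$. We assume the following.

**(H)** On every compact convex $Y\subset\mathcal K^\circ$ there are continuous maps $Z\mapsto\mu_Z$ and $Z\mapsto W_Z$. Here $\mu_Z$ is a design on a finite set of experiments depending only on $Y$, and $W_Z$ is a positive definite form on $\mathcal V$. With $J_Z=I_{\mu_Z}(Z)$, they satisfy
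$$
J_Z>0,\qquad\operatorname{Tr}(W_ZJ_Z^{-1})\le\Gamma',\qquad I_q(Z)\le4W_Z\ \text{ for all }q\in\mathcal Q. \tag{S5}
$$

**Proposition 1.** *Under (H), for every $N$ there is a protocol with $O(\log\log N)$ batches and $\sup_S\mathbb E_S\,\ell(\hat S,S)\le1350\,\Gamma'/N$.*

We first bound the diameter of the model. If $Z\in\mathcal K^\circ$ and $Z\pm v\in\mathcal K$, then Lemma 2(ii) and (S5) give
$$
H_q^2(Z+v,Z-v)\le8W_Z[v]\le8\Gamma'J_Z[v]\le8\Gamma'. \tag{S6}
$$
Such pairs are dense in $\mathcal K\times\mathcal K$. Hence $\ell\le8\Gamma'$ everywhere.

**Lemma 3 (choice of the anchor).** *Assume (H), and let $C\in\mathcal K$ and $\varepsilon>0$. There are $Z\in\mathcal K^\circ$ with $\ell(Z,C)\le\varepsilon$, and $\mu,W$ satisfying (S5) at $Z$, for which the vectors (5) obey*
$$
\sum_{a,y}\mu_a\,p_{a,y}(S)\,W[\xi_{a,y}]\le\frac98\,\Gamma'\max\Big\{1,\frac{\ell(S,C)}\varepsilon\Big\}\qquad\text{for all }S\in\mathcal K .
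$$

*Proof.* The ball $\Omega=\{T\in\mathcal K:\ell(T,C)\le\varepsilon\}$ is compact and convex. It contains some $S_1\in\mathcal K^\circ$: since $\ell(\cdot,C)$ is finite and convex, we may move slightly from $C$ towards an interior point. Put
$$
Y=\tfrac89\,\Omega+\tfrac19S_1\subset\Omega\cap\mathcal K^\circ,
$$
and take the maps that (H) provides on $Y$.

For $Z\in Y$, let $\xi^Z$ be the vectors (5) for the anchor $Z$ and design $\mu_Z$. Define
$$
\varphi(S,Z)=\sum_{a,y}(\mu_Z)_a\,p_{a,y}(S)\,W_Z[\xi^Z_{a,y}] .
$$
This function is continuous on $\mathcal K\times Y$, nonnegative, and affine in $S$. On the diagonal,
$$
\varphi(Z,Z)=\operatorname{Tr}(W_ZJ_Z^{-1}J_ZJ_Z^{-1})\le\Gamma'.
$$
The correspondence $Z\mapsto\operatorname{argmax}_{S\in Y}\varphi(S,Z)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $Z$. For this $Z$, we have $\varphi(S,Z)\le\Gamma'$ for all $S\in Y$.

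For $T\in\Omega$, nonnegativity and affinity give
$$
\tfrac89\varphi(T,Z)\le\varphi\big(\tfrac89T+\tfrac19S_1,Z\big)\le\Gamma'.
$$
For $S\notin\Omega$, put $t=\varepsilon/\ell(S,C)$. By convexity $T=tS+(1-t)C$ lies in $\Omega$. Hence $t\varphi(S,Z)\le\varphi(T,Z)\le\frac98\Gamma'$. ∎

*Proof of Proposition 1.* If $N\le168$, any fixed estimate works, because $\ell\le8\Gamma'\le1350\Gamma'/N$.

For $N\ge169$, run Algorithm 1 with the present $\Gamma'$ and the form $W$ from Lemma 3. It uses at most $0.96N+k\le N$ experiments. Only finitely many centres can occur, so no measurability issue arises.

Fix the target $S$. We show by downward induction that the centre after batch $j$ has mean loss at most $\varepsilon_j$. The initial centre has loss at most $8\Gamma'\le\varepsilon_k$, since $2^{2^k}\ge N$.

Suppose that $\mathbb E\,\ell(S,C)\le\varepsilon_{j+1}$, and condition on the past. Using $p(S)=p(Z)+\dot p(S-Z)$ and $\sum_y\dot p_{a,y}=0$, we find
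$$
\mathbb E\,\xi=J^{-1}\sum_{a,y}\mu_a\,\dot p_{a,y}\Big(1+\frac{\dot p_{a,y}(S-Z)}{p_{a,y}(Z)}\Big)=S-Z .
$$
So $Z+\bar\xi$ is unbiased. Its mean squared error in the form $W$ is at most $\varphi(S,Z)/N_j$.

Projection onto the convex set $\mathcal K$ does not increase the $W$-distance to $S$. Let $T$ be the new centre, and put $\chi^2=4W[T-S]$. Lemma 3, averaged over the past, gives
$$
\mathbb E\chi^2\le\frac{9\Gamma'}{2N_j}\Big(1+\frac{\mathbb E\,\ell(S,C)}{\varepsilon_{j+1}}\Big)\le\frac{9\Gamma'}{N_j}=:x .
$$
The triangle inequality gives $\mathbb E\,\ell(S,Z)\le4\varepsilon_{j+1}$. By Lemma 2(iv) and (S5), $\ell(T,S)\le\chi^2+2\chi\sqrt{\ell(S,Z)}$. Cauchy–Schwarz then yields
$$
\mathbb E\,\ell(T,S)\le x+4\sqrt{x\,\varepsilon_{j+1}} .
$$

The schedule satisfies
$$
162\,\Gamma'\varepsilon_{j+1}/\varepsilon_j^2=0.48\cdot2^{-j}N\le N_j .
$$
Thus $x\le\varepsilon_j^2/(18\varepsilon_{j+1})\le\varepsilon_j/18$, and
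$$
\mathbb E\,\ell(T,S)\le\Big(\frac1{18}+\frac4{\sqrt{18}}\Big)\varepsilon_j<\varepsilon_j .
$$
This completes the induction, and $\varepsilon_0=1350\,\Gamma'/N$. ∎

### B. Attaining the Cramér–Rao constant

*Proof of the upper bound in Eq. (1).* Assume $\Gamma<\infty$. Take $\mathcal Q$ to be all POVMs, $W_Z=G_Z$ and $\Gamma'=28\Gamma/27$. The last condition in (S5) is (S2). It remains to choose the design continuously on $Y$.

Each $Z\in Y$ has a design $\mu$ with $I_\mu(Z)>0$ and $\operatorname{Tr}(G_ZI_\mu(Z)^{-1})<\Gamma'$. By continuity, the same design works on a neighbourhood of $Z$. Cover $Y$ by finitely many such neighbourhoods, and mix their designs with a subordinate partition of unity. The bound survives because $J\mapsto\operatorname{Tr}(G_ZJ^{-1})$ is convex.

So (H) holds, and Proposition 1 gives $R_N\le1400\,\Gamma/N$. This completes the proof of Theorem 1. ∎

### C. An arbitrary apparatus

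*Proof of Theorem 2.* We verify (H) for $\mathcal Q=\mathcal A$ by the Kiefer–Wolfowitz argument [22].

Fix $Z\in\mathcal K^\circ$. By Lemma 2(ii), the forms $I_a(Z)$ are bounded. Their closed convex hull therefore contains a maximizer $J_*>0$ of the determinant. Differentiating $\log\det$ towards $I_a(Z)$ gives $\operatorname{Tr}(J_*^{-1}I_a(Z))\le D$. Hence $I_a(Z)\le DJ_*$ for every $a$.

Approximate $J_*$ by a design $\mu$ and apply Lemma 2(iii). This gives $I_a(Z')\le\frac43D\,I_\mu(Z')$ for all $a$ and all $Z'$ near $Z$. The inequality is preserved under mixing of designs, so a partition of unity again gives a continuous $\mu_Z$. Thus (H) holds with $W_Z=DJ_Z/3$ and $\Gamma'=D^2/3$. Proposition 1 gives $\mathbb E\,h\le450D^2/N$.

Next let $S\ne T$. Shrink the pair towards its midpoint by the factor $t$, where $t^2=\min\{1,\varepsilon/h(S,T)\}$. By Lemma 2(i), the new pair has $h\le\varepsilon$ and $b\ge t^2b(S,T)/2$. Therefore
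$$
b(S,T)\le2\max\{1,h(S,T)/\varepsilon\}\,\omega(\varepsilon). \tag{S7}
$$
With $\varepsilon=D^2/N$, this gives $\mathbb E\,b(\hat S,S)\le2(1+450)\,\omega(D^2/N)$. With $\varepsilon=1/N$, it gives $\omega(D^2/N)\le2D^2\omega(1/N)$.

The lower bound is Le Cam's two-point argument. Let $h(S,T)\le1/N$, and fix the seed of a protocol. Each experiment has $\sum_y\sqrt{p_y(S)p_y(T)}\ge1-1/(2N)$. Summing over the outcomes from last to first, the transcript laws satisfy
$$
\sum\sqrt{P_SP_T}\ge\big(1-1/(2N)\big)^N\ge\tfrac12 .
$$
Cauchy–Schwarz gives $\sum\min(P_S,P_T)\ge\frac18$. Also $b(\hat S,S)+b(\hat S,T)\ge b(S,T)/2$. The average of the two risks is therefore at least $b(S,T)/32$. ∎

**Remark 2.** The order $D^2$ is needed in Eq. (3). Let $\sigma_1,\dots,\sigma_D$ be anticommuting Hermitian unitaries, with $D\ge2$. Take $\mathcal K=\{(I+x\cdot\sigma)/m:|x|\le1\}$, and allow the measurement of $e\cdot\sigma$ for every unit vector $e$.

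At $x=0$, we have $I_e=ee^{\mathsf T}$ and $G=\mathrm{Id}/4$. Every design has trace one, so $\Gamma\ge D^2/4$.

For $S,T>0$, the maximum in (S1) is attained by measuring $S^{-1/2}(S^{1/2}TS^{1/2})^{1/2}S^{-1/2}$ [17]. This operator lies in the real span of $I$ and the $\sigma_i$, because that span is closed under functional calculus and under $(A,B)\mapsto ABA$. Hence $b=h$ on $\mathcal K^\circ$, and by continuity on $\mathcal K$. So $\omega(\varepsilon)\le\varepsilon$, and Eq. (1) gives $\liminf R_N/\omega(1/N)\ge D^2/4$.

## IV. The three tomography tasks

In each standard model, $I/m\in\mathcal K^\circ$. In particular, $\sum_y\operatorname{Tr}E_y=m$ for every experiment.

### A. Which apparatuses reach the optimal scaling

**Lemma 4.** *For every admissible $u$, some $S_u\in\mathcal K$ has kernel exactly $\mathbb Cu$.*

*Proof.* Let $Q=I-|u\rangle\langle u|$. In QST, take $Q/(d-1)$.

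In QDT with $u$ in block $j$, form $Q$ on $\mathbb C^d$. Take $P_j=Q/n$, and take $P_i=(I-P_j)/(n-1)$ for $i\ne j$.

In QPT, let $\operatorname{Tr}_1$ be the trace over the output. For small $\delta>0$, diagonalize $I-\delta\operatorname{Tr}_1Q=\sum_ic_i|e_i\rangle\langle e_i|$, where $c_i>0$. Since $d\ge2$, there are unit vectors $f_i$ with $f_i\otimes e_i\perp u$. Then
$$
X=\delta Q+\sum_ic_i|f_i\rangle\langle f_i|\otimes|e_i\rangle\langle e_i|
$$
has $\operatorname{Tr}_1X=I$ and kernel $\mathbb Cu$. ∎

*Proof of Theorem 3.* For $0<\varepsilon<1$, put $T_\varepsilon=(1-\varepsilon)S_u+\varepsilon I/m$. By (S1),
$$
b(T_\varepsilon,S_u)\ge\varepsilon/m. \tag{S8}
$$
For an experiment, write $p_y=\operatorname{Tr}E_yS_u$ and $z_y=\operatorname{Tr}E_y/m$. Both lists sum to one. Outcome $y$ contributes to $H^2(T_\varepsilon,S_u)$ at most
$$
\min\big\{\varepsilon|z_y-p_y|,\ \varepsilon^2(z_y^2/p_y+p_y)\big\}. \tag{S9}
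$$

(a) Suppose $R_N=O(1/N)$. Then $\Gamma<\infty$, and (H) holds as in Section III B. Write the pair $T_\varepsilon,S_u$ as $Z\pm v$, where $Z\in\mathcal K^\circ$. By (S6) and Lemma 2(ii), $b\le8\Gamma'J_Z[v]\le8\Gamma'h$ for this pair. Since $8\Gamma'<9\Gamma$, some experiment has $H^2(T_\varepsilon,S_u)\ge\varepsilon/(9\Gamma m)$.

Let $E$ be the event formed by its outcomes with $p_y\le\sqrt\varepsilon\,z_y$. By (S9), these outcomes contribute at most $\varepsilon\operatorname{Tr}E/m$, and the others at most $2\varepsilon^{3/2}$. Hence
$$
\frac1{9\Gamma}-2m\sqrt\varepsilon\le\operatorname{Tr}E\le m,\qquad\operatorname{Tr}ES_u\le\sqrt\varepsilon .
$$
As $\varepsilon\to0$, a subsequence of these events converges. The limit is positive semidefinite and supported on $\ker S_u$. It therefore equals $\eta_u|u\rangle\langle u|$, with $\eta_u\ge1/(9\Gamma)$.

Conversely, assume the condition. Merging outcomes does not increase $H^2$. So for every admissible $u$,
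$$
h(S,T)\ge\eta\big(\sqrt{\langle u|S|u\rangle}-\sqrt{\langle u|T|u\rangle}\big)^2 .
$$
The loss $b$ is additive over blocks, so (S1) is attained on a basis of admissible vectors. Summing over this basis gives $b\le mh/\eta$. Theorem 2 now gives $R_N=O(1/N)$.

(b) By (S1), $b(S,T)\le\|S-T\|_1$. Since the apparatus distinguishes points, $\sup_{a,y}|\dot p_{a,y}(v)|$ is a norm on $\mathcal V$. At $v=S-T$ it is at most $2\sqrt{h(S,T)}$. Hence $\omega(\varepsilon)=O(\sqrt\varepsilon)$ for every apparatus.

Under the hypothesis, $\operatorname{Tr}ES_u$ is positive on the compact closure of the normalized effects. Thus $z_y\le cp_y$ for a constant $c$ and all effects. By (S9), $h(T_\varepsilon,S_u)\le(c+1)\varepsilon^2$. With (S8), this gives $\omega(\varepsilon)=\Theta(\sqrt\varepsilon)$. Now apply Theorem 2.

(c) Write $\beta=1/(1+\alpha)$ with $\alpha\in[0,1]$. Allow the two-outcome measurements whose first effect is
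$$
\tfrac14t^\alpha\big(|w\rangle\langle w|+tI\big),\qquad0<t\le1,\quad\|w\|=1 .
$$
Given $S\ne T$, Eq. (S1) provides $w$ such that $p=\langle w|S|w\rangle$ and $p'=\langle w|T|w\rangle$ satisfy $(\sqrt p-\sqrt{p'})^2\ge b/d$. Choose $t=\max(p,p')\ge b/d$. Then
$$
h\ge\frac{t^\alpha}4\cdot\frac{(p-p')^2}{8t}\ge\frac{t^\alpha}{32}\big(\sqrt p-\sqrt{p'}\big)^2\ge\frac{(b/d)^{1+\alpha}}{32}.
$$

For the pair $T_\varepsilon,S_u$, the first outcome has probabilities at least $t^{1+\alpha}/4$, and they differ by at most $t^\alpha\varepsilon/4$. It contributes at most $\min\{t^\alpha\varepsilon,t^{\alpha-1}\varepsilon^2\}\le\varepsilon^{1+\alpha}$. The second outcome has probability at least $\frac12$ and contributes at most $\varepsilon^2$.

With (S8), these bounds give $\omega(\varepsilon)=\Theta(\varepsilon^\beta)$. Theorem 2 completes the proof. ∎

### B. Mixed inputs in ancilla-assisted process tomography

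*Proof of Corollary 1.* Restrict the ancilla to the support of its marginal. Write $\sigma=\sum_j(I\otimes K_j)|\Psi\rangle\langle\Psi|(I\otimes K_j)^\dagger$, so that $\sum_jK_jK_j^\dagger>0$. A measurement operator $M$ on the output corresponds to the effect
$$
E(M)=\sum_j(I\otimes K_j)^\dagger M(I\otimes K_j).
$$
Equation (4) says precisely that $LK_j=c_jI$ for all $j$, with $\sum_j|c_j|^2=\eta>0$.

Suppose this holds, and rescale $L$ to a contraction. Then $M=(I\otimes L)^\dagger|u\rangle\langle u|(I\otimes L)$ satisfies $0\le M\le I$ and $E(M)=\eta|u\rangle\langle u|$. Theorem 3(a) and Eq. (1) give $R_N=\Theta(1/N)$.

Suppose next that $|\Psi\rangle\langle\Psi|$ is a limit of normalized effects. We have $\operatorname{Tr}E(M)\ge c\operatorname{Tr}M$ for some $c>0$. By compactness, $E(M)=|\Psi\rangle\langle\Psi|$ for some $M\ge0$.

Write an eigenvector of $M$ with positive eigenvalue as $(I\otimes L^\dagger)\Psi$. Each vector $(I\otimes K_j^\dagger L^\dagger)\Psi$ is then proportional to $\Psi$. They do not all vanish, because $\sum_jK_jK_j^\dagger>0$. So Eq. (4) holds. Consequently, when Eq. (4) fails, Theorem 3(b) applies with $u=\Psi$.

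If $d_B=d$, an operator $L$ satisfying Eq. (4) is invertible, and so $\sigma$ is pure. ∎

### C. The constants

*Proof of Corollary 2. Lower bounds in the first three rows.* We use a trace argument in the manner of Ref. [9]. At $S=I/m$, we have $G_S[v]=m\|v\|^2/4$. In a Frobenius-orthonormal basis of $\mathcal V$,
$$
\operatorname{Tr}I_a\le\sum_y\frac{m\|E_y\|^2}{\operatorname{Tr}E_y}\le m\sum_y\operatorname{Tr}E_y=m^2 .
$$
Since $\operatorname{Tr}J^{-1}\ge D^2/\operatorname{Tr}J$, it follows that $\Gamma\ge D^2/(4m)$.

*Upper bounds.* Let $P>0$ be an $s\times s$ matrix with eigenbasis $e_i$. As in Refs. [9,23], consider the $s(2s-1)$ unit vectors
$$
e_i,\qquad(e_i\pm e_j)/\sqrt2,\qquad(e_i\pm\mathrm ie_j)/\sqrt2\qquad(i<j).
$$
Their projectors sum to $(2s-1)I$. For Hermitian $V$, summing over these vectors $\psi$ gives
$$
\sum_\psi\frac{\langle\psi|V|\psi\rangle^2}{\langle\psi|P|\psi\rangle}
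=\sum_i\frac{V_{ii}^2}{\lambda_i}+\sum_{i<j}\frac{4|V_{ij}|^2}{\lambda_i+\lambda_j}=4G_P[V]. \tag{S10}
$$
The associated POVM thus has Fisher information $4G_P/(2s-1)$, which gives $\gamma\le(2s-1)D/4$.

In QST, take $s=d$. In QPT, the input $\Psi$ produces the state $S$, and $s=d^2$. In QDT with an ancilla, send half of $\Psi$ into the detector. Outcome $j$ leaves the other half in the unnormalized state $P_j^{\mathsf T}/d$, which we measure with its own POVM. Since $G$ is additive over blocks, the bound holds with $s=d$.

Without an ancilla, choose $j$ uniformly, and probe with a uniformly chosen vector from the list for $P_j$. Keep only the term of outcome $j$ in the Fisher information. For $v=d^{-1}\bigoplus_jV_j$, Eq. (S10) gives
$$
I_\mu[v]\ge\frac{4\sum_jG_{P_j}[V_j]}{nd(2d-1)}=\frac{4G_S[v]}{n(2d-1)} .
$$
Hence $\gamma\le n(2d-1)D/4$.

*Lower bound without an ancilla.* Put $l=\lfloor d/2\rfloor$. For $1\le j<n$, let $Q_j$ project onto
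$$
\{(x,jx,0):x\in\mathbb C^l\}\subset\mathbb C^l\oplus\mathbb C^l\oplus\mathbb C^{d-2l}.
$$
Any two of these subspaces intersect trivially, so $\|Q_i+Q_j\|_{\rm op}<2$ for $i\ne j$. Hence there is $c>0$ such that, for every probe $\rho$, at most one of the numbers $x_j=\operatorname{Tr}\rho Q_j$ exceeds $1-c$.

For $0<\delta<1$, take the interior detector
$$
P_j=\frac{I-(1-\delta)Q_j}n\quad(j<n),\qquad P_n=I-\sum_{j<n}P_j\ge\frac In .
$$
For each $j<n$, let $H$ run over a Frobenius-orthonormal basis of the Hermitian operators on the range of $Q_j$. There are $D'=(n-1)l^2$ pairs $(j,H)$. Define $f_{jH}(v)=\operatorname{Tr}(HV_j)$. Keeping only these blocks of the Bures form gives
$$
G_S[v]\ge\frac n{4d\delta}\sum_{j,H}f_{jH}(v)^2 .
$$

Let $v_{jH}\in\mathcal V$ have $V_j=H$, $V_n=-H$ and all other blocks zero. Then $f_{jH}(v_{jH})=1$. For any $J>0$, Cauchy–Schwarz gives $f_{jH}^{\mathsf T}J^{-1}f_{jH}\ge1/J[v_{jH}]$. Therefore
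$$
\operatorname{Tr}(G_SJ^{-1})\ge\frac n{4d\delta}\cdot\frac{D'^2}{\sum_{j,H}J[v_{jH}]}. \tag{S11}
$$

For a probe $\rho$, we have $\sum_H(\operatorname{Tr}\rho H)^2=\|Q_j\rho Q_j\|^2\le x_j^2$. Thus
$$
\sum_{j,H}I_\rho[v_{jH}]\le n\sum_{j<n}\Big(\frac{x_j^2}{1-x_j+\delta x_j}+x_j^2\Big)\le n\Big(\frac1\delta+\frac nc+n\Big).
$$
In the last step, the exceptional index contributes at most $1/\delta$ to the sum of fractions, and each other index at most $1/c$. The same bound holds for every design. Inserting it in (S11) and letting $\delta\to0$ gives $\Gamma\ge D'^2/(4d)$, as claimed. ∎
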